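# Learning Unions of Languages with Bounded Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Ng and Tay showed that the criteria for learning unions of up to $n$ languages from positive data form an infinite hierarchy, but that the hierarchy stops at $n=2$ for recursively enumerable classes of disjoint languages. We determine how far this collapse extends. Suppose that each language in a class intersects at most $d$ others, where $d\ge 2$. Then the number of levels in the hierarchy is exactly $d+1$ for 1–1 recursively enumerable classes, exactly $\max(d+1,\lfloor (d+1)^2/4\rfloor-1)$ for recursively enumerable classes, and exactly $d\lfloor d^2/4\rfloor+\lceil d/2\rceil+1$ for classes given by a $\Pi_1$ or $\Sigma_2$ set of decision procedures. In each case, learnability at the last level implies learnability of all finite unions. For classes given by a $\Pi_1$ set of grammars or a $\Pi_2$ set of decision procedures, the hierarchy is infinite even for disjoint languages. We also characterize discerning learnability for recursively enumerable classes in which each language intersects finitely many others.

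*Key words:* Unions of languages, Inductive inference, Lower bounds

## 1 Introduction

In Gold's model [Gol67], a machine reads an enumeration of a language and conjectures grammars as it goes. It succeeds if its conjectures settle on a correct grammar. When the data come from several sources at once, the machine faces a union of languages from some class. Wright [Wri89,MSW91] and Shinohara and Arimura [SA00] gave conditions on an indexed family under which such unions can be learned.

Jain, Ng and Tay [JNT07] studied how the difficulty depends on the number of languages in the union. They considered both learners that name the union and *discerning* learners, which name its components. Jain and Kinber [JK07] later studied learners that name groups of components. Theorem 20 of [JNT07] gives, for each $n$, a class of disjoint languages for which $n$ sources can be handled and $n+1$ cannot. Their Theorem 25 points the other way: for a recursively enumerable (r.e.) class of disjoint languages, a learner for two sources yields a learner for any fixed number of sources. This is the closest earlier result to ours that we know of.

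That theorem has two hypotheses, disjointness and enumerability, and we ask how much of each is needed. We relax the first by letting each language intersect at most $d$ others, with no restriction on the size of the intersections. We vary the second by describing the class through a set of grammars, or of decision procedures, at some level of the arithmetical hierarchy.

We find that the collapse survives bounded overlap, and we compute the exact level at which it occurs. One might expect this level to be $d+1$, the size of a language together with its neighbours. That is the answer when the class can be enumerated without repetitions. For general r.e. classes it is the answer for $2\le d\le4$, but the level then grows like $d^2/4$. For classes given by a $\Pi_1$ or $\Sigma_2$ set of decision procedures it grows like $d^3/4$. For $d=10$, the three hierarchies have exactly $11$, $29$ and $256$ levels. At the next arithmetical step, in either kind of description, there is no collapse even for disjoint languages.

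The three growth rates reflect what a learner can find out, in the limit, about the neighbours of a language. In the first case it can find all of them. In the second it can find finitely many languages such that each neighbour is included in one of them. In the third it has to work with the languages of its current hypothesis alone.

Discerning identification behaves differently. For an r.e. class in which each language has finitely many neighbours, we show that a learner for two sources suffices whenever the unions determine their components. This extends Theorem 25 of [JNT07] to overlapping languages and to unbounded unions.

## 2 Notation and Preliminaries

Recursion-theoretic notation follows [Rog67]. $N$ is the set of natural numbers, $N^+=N-\{0\}$, and $\subset$ denotes proper inclusion. The condition $card(S)\le *$ means that $S$ is finite. Finite sets are coded by their standard canonical indices, so that a proper subset has a smaller index. We fix an acceptable numbering $\varphi$. $W_i$ is the domain of $\varphi_i$, and $W_{i,t}$ is the finite part of it enumerated in $t$ steps. A *language* is an r.e. set, and $i$ is a *grammar* for $W_i$. A *decider* for $L$ is a $\varphi$-index of the characteristic function of $L$. $K$ is the halting set. A function is $K$-recursive iff it is the limit of a recursive approximation.

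A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ whose set of numbers, $content(T)$, is $L$. Its initial segment of length $t$ is $T[t]$. The letters $\sigma,\tau$ range over finite sequences. A *machine* is a total recursive map from finite sequences to $N$.

**Definition 1** [Gol67] A machine $M$ **TxtEx**-*identifies* a class $\mathcal L$ if, for every text $T$ for any $L\in\mathcal L$, the values $M(T[t])$ converge to a grammar for $L$. **TxtEx** is the collection of classes identified by some machine.

Every finite class is in **TxtEx**. We fix a recursive sequence $M_0,M_1,\ldots$ of machines such that each class in **TxtEx** is identified by one of them [OSW86].

**Definition 2** [BB75,Ful90] $\sigma$ is a *stabilizing sequence* for $M$ on $L$ if $content(\sigma)\subseteq L$ and $M(\sigma\tau)=M(\sigma)$ whenever $content(\tau)\subseteq L$.

If $M$ identifies $L$, then such a sequence exists, and $M$ outputs a grammar for $L$ on every such sequence [BB75,Ful90].

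## 3 Identification of Unions with Bounded Overlap

**Definition 3** [JNT07] Let $n\in N^+\cup\{*\}$, and let $\mathcal L^n=\{\bigcup\mathcal A\mid \mathcal A\subseteq\mathcal L,\ card(\mathcal A)\le n\}$.

(a) $\mathcal L\in\mathbf U^n\mathbf{TxtEx}$ if $\mathcal L^n\in\mathbf{TxtEx}$.

(b) $\mathcal L\in\mathbf{WDU}^n\mathbf{TxtEx}$ if some machine, on every text for any $L\in\mathcal L^n$, converges to a finite set consisting of one grammar for each member of some $\mathcal A\subseteq\mathcal L$ with $card(\mathcal A)\le n$ and $\bigcup\mathcal A=L$.

(c) $\mathcal L^n$ is *uniquely definable* if each $L\in\mathcal L^n$ has only one such $\mathcal A$.

(d) $\mathcal L\in\mathbf{DU}^n\mathbf{TxtEx}$ if both (b) and (c) hold.

We abbreviate these criteria to $\mathbf U^n$, $\mathbf{WDU}^n$ and $\mathbf{DU}^n$. Clearly $\mathbf{DU}^n\subseteq\mathbf{WDU}^n\subseteq\mathbf U^n$.

**Definition 4** Two distinct members of $\mathcal L$ are *neighbours* if they intersect. $\mathcal L$ is *locally finite* if each member has finitely many neighbours. It has *degree at most $d$* if each member has at most $d$ neighbours.

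**Definition 5** Let $\Gamma$ be a level of the arithmetical hierarchy. $\mathcal L$ is *$\Gamma$-listed by grammars* if $\mathcal L=\{W_i\mid i\in I\}$ for some $I\in\Gamma$. It is *$\Gamma$-listed by deciders* if it consists of the languages decided by some set $I\in\Gamma$ of deciders.

The classes $\Sigma_1$-listed by grammars are the r.e. classes. Those $\Sigma_1$-listed by deciders are the indexed families [Ang80]. A class is *1–1 r.e.* if it is finite or has a recursive enumeration by grammars in which no language is repeated.

Our main result uses the functions

$$h_1(d)=d+1,\qquad h_2(d)=\max\Big(d+1,\Big\lfloor \frac{(d+1)^2}{4}\Big\rfloor-1\Big),\qquad h_3(d)=d\Big\lfloor \frac{d^2}{4}\Big\rfloor+\Big\lceil \frac d2\Big\rceil+1 .$$

**Theorem 6** *Let $d\ge2$, and fix a row of the following table.*

| Kind of class | $h$ |
|---|---|
| indexed family | $1$ |
| 1–1 r.e. | $h_1(d)$ |
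| r.e. | $h_2(d)$ |
| $\Pi_1$-listed by deciders | $h_3(d)$ |
| $\Sigma_2$-listed by deciders | $h_3(d)$ |
| $\Pi_2$-listed by deciders | $\infty$ |
| $\Pi_1$-listed by grammars | $\infty$ |

*(a) For each $n$ with $1\le n<h$, some class of this kind, of degree at most $d$, is in $\mathbf{WDU}^n-\mathbf U^{n+1}$.*

*(b) If $h$ is finite, then every class of this kind which has degree at most $d$ and is in $\mathbf U^h$ is in $\mathbf{WDU}^n$ for all $n\in N^+\cup\{*\}$.*

Part (a) is proved in Section 4 and part (b) in Section 5.

We first record a criterion for learnability. It is a convenient variant of the characterizations by Angluin [Ang80] and by de Jongh and Kanazawa [dJK96]. Any nonempty class that is $\Sigma_2$-listed, in either sense, can be written as $\mathcal L=\{L_i\mid i\in N\}$, where $L_i=W_{f(i)}$ and $f$ is $K$-recursive. For r.e. classes we take $f$ recursive. For finite $D\subseteq N$, let $U_D=\bigcup_{i\in D}L_i$.

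**Definition 7** An *$n$-certificate* for $D$ consists of a finite set $S\subseteq U_D$ and an r.e. index of a family $\mathcal R$ of finite sets such that

(a) no member of $\mathcal R$ is included in $U_D$, and

(b) every $L\in\mathcal L^n$ with $S\subseteq L$ and $L\ne U_D$ includes a member of $\mathcal R$.

**Proposition 8** *Let $\mathcal L$ be as above and let $n\in N^+\cup\{*\}$. The following are equivalent.*

*(a) $\mathcal L\in\mathbf U^n$.*

*(b) With oracle $K$, one can compute an $n$-certificate for any $D$ with $card(D)\le n$.*

*(c) $\mathcal L\in\mathbf{WDU}^n$.*

**Proof.** (a)⇒(b). Let $M$ identify $\mathcal L^n$. Given a grammar for $U_D$, being a stabilizing sequence for $M$ on $U_D$ is the conjunction of a $\Sigma_1$ and a $\Pi_1$ condition. So $K$ finds the least such sequence, $\sigma_D$. Take $S=content(\sigma_D)$ and $\mathcal R=\{content(\tau)\mid M(\sigma_D\tau)\ne M(\sigma_D)\}$. No member of $\mathcal R$ is included in $U_D$. If $S\subseteq L\in\mathcal L^n$ and $L\neq U_D$, then $M$ must abandon $M(\sigma_D)$ on a text for $L$ extending $\sigma_D$. Hence $L$ includes a member of $\mathcal R$.

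(b)⇒(c). On input $T[t]$, use the $t$-th recursive approximations to $f$ and to the certificates. Call $D$ *plausible* if its canonical index is at most $t$, $card(D)\le n$, and $content(T[t])$ includes $S$ but includes none of the sets enumerated into $\mathcal R$ in $t$ steps. Output the approximation to $\{f(i)\mid i\in D\}$ for the least plausible $D$, or $\emptyset$ if there is none.

Let $T$ be a text for $L\in\mathcal L^n$ and let $card(D)\le n$. If $U_D=L$, then $D$ is plausible for almost all $t$. Otherwise it is implausible for almost all $t$. So the chosen set converges to the least such $D$ with $U_D=L$. By minimality, this $D$ names no language twice.

(c)⇒(a) is immediate. ∎

## 4 Hierarchy Results

Divide $N$ into the *blocks* $\{\langle e,z\rangle\mid z\in N\}$, $e\in N$. Every language constructed below lies in one block, and block $e$ is used to defeat $M_e$. Within block $e$, write $x_j=\langle e,2j\rangle$ and call the remaining points *markers*. Let $X=\{x_j\mid j\in N\}$, $X_s=\{x_j\mid j\le s\}$ and $X_\infty=X$. We suppress $e$ in this notation. A finite union meets only finitely many blocks, so our learners can treat each block separately.

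The following is the usual diagonalization by forced mind changes, as in Theorem 20 of [JNT07].

**Lemma 9** *Let $Z$ be a finite set of markers of block $e$, computable from $e$. There are recursive functions $s(e,t)$ and $g(e,t)$, with $s$ nondecreasing in $t$, such that the following hold for $s_e=\lim_t s(e,t)\le\infty$.*

*(a) If $s_e=\infty$, then $M_e$ diverges on a text for $Z\cup X$.*

*(b) If $s_e<\infty$, then $M_e$ converges to the same grammar $g_e$ on a text for $Z\cup X$ and on a text for $Z\cup X_{s_e}$. Moreover, $g(e,t)=g_e$ whenever $s(e,t)=s_e$.*

**Proof.** Stage $k$ starts with a sequence $\sigma_k$ of content $Z\cup X_{r_k}$, where $r_0=0$. Search for $\tau$ with $content(\tau)\subseteq Z\cup X$ and $M_e(\sigma_k\tau)\ne M_e(\sigma_k)$. If one is found, extend $\sigma_k\tau$ to a sequence $\sigma_{k+1}$ of content $Z\cup X_{r_{k+1}}$ for some $r_{k+1}>r_k$, and start stage $k+1$. Put $s(e,t)=r_k$ and $g(e,t)=M_e(\sigma_k)$, where $k$ is the stage in progress after $t$ steps.

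If every stage ends, then $\bigcup_k\sigma_k$ is the text required in (a). If stage $k$ never ends, then any texts for the two languages that extend $\sigma_k$ satisfy (b). ∎

Call $(e,t)$ *settled* if $s(e,t')=s(e,t)$ for all $t'\ge t$. This is a $\Pi_1$ condition.

We shall list classes by programs $p(j)$, $j\in J$, with $p$ recursive. By padding, $p$ may be taken strictly increasing. Then $p(J)$ is $\Pi_1$ or $\Pi_2$ whenever $J$ is.

### 4.1 The Linear Bound

**Theorem 10** *(a) For each $n\in N^+$, there is a 1–1 r.e. class of degree at most $n$ in $\mathbf{DU}^n-\mathbf U^{n+1}$.*

*(b) There is a locally finite 1–1 r.e. class in $\bigcap_{n\in N^+}\mathbf U^n-\mathbf U^*$.*

**Proof.** (a) Apply Lemma 9 with $Z=\{b_1,c_1,\ldots,b_n,c_n\}$. In block $e$ take

$$F=X\cup\{b_1,\ldots,b_n\},\qquad G_1=X_{s_e}\cup\{b_1,c_1\},\qquad G_i=\{b_i,c_i\}\quad(2\le i\le n).$$

These languages are distinct and uniformly r.e., and the degree is at most $n$. The union of the $G_i$ is $Z\cup X_{s_e}$, and adding $F$ gives $Z\cup X$. So no $M_e$ identifies all unions of at most $n+1$ members.

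In a union of at most $n$ members, $G_i$ is a component iff $c_i$ occurs. If $F$ is a component, then some $G_i$ is not. Hence $F$ is a component iff some $b_i$ occurs without $c_i$. These conditions can be decided in the limit from a text.

(b) Use the same construction with $n=e+1$ in block $e$. Every $M_e$ again fails on some finite union. For a fixed bound $m$ on the number of components, the rule above works in all blocks with $e+1\ge m$. The remaining blocks contribute only finitely many unions, and these can be learned separately. ∎

Part (a) gives Theorem 6(a) for 1–1 r.e. classes. Part (b) shows that local finiteness alone produces no collapse.

### 4.2 The Quadratic and Cubic Bounds

We reduce the next two constructions to finite combinatorics.

**Definition 11** A *template* is a finite family of sets in a block, each declared *permanent* or *provisional*. A permanent set has the form $Y$ or $Y\cup X$, and a provisional set has the form $Y$ or $Y\cup X_s$. Here $Y$ stands for a finite set of markers, and $s\in N$ is a parameter common to the whole template.

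A *conflict* is a pair $(\mathcal D,\mathcal A)$ of subfamilies such that $\mathcal D$ contains only permanent sets and, for some set $Y$ of markers,

$$\textstyle\bigcup\mathcal D=Y\cup X\qquad\text{and}\qquad\bigcup\mathcal A=Y\cup X_s .$$

Its *size* is $\max(card(\mathcal D),card(\mathcal A))$.

Neither the conflicts nor the degree of a template depend on $s$.

**Lemma 12** *Suppose a template has degree at most $d$ and its smallest conflict has size $n+1\ge2$. Then there is a class $\mathcal L\in\mathbf{WDU}^n-\mathbf U^{n+1}$ of degree at most $d$ which is $\Pi_1$-listed by deciders. If each provisional set is included, for all $s$, in a permanent set, then $\mathcal L$ is also r.e.*

**Proof.** Apply Lemma 9, taking for $Z$ the marker set of a smallest conflict. In block $e$, let $\mathcal L$ contain the permanent sets and, if $s_e<\infty$, the provisional sets with $s=s_e$. Then $Z\cup X\in\mathcal L^{n+1}$, and $Z\cup X_{s_e}\in\mathcal L^{n+1}$ when $s_e<\infty$. Hence $\mathcal L\notin\mathbf U^{n+1}$.

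For a $\Pi_1$ listing, take deciders for the permanent sets and, for each settled $(e,t)$, deciders for the provisional sets with $s=s(e,t)$. Under the additional hypothesis, $\mathcal L$ can be enumerated as follows. List the permanent sets. For each $(e,t)$ and each provisional set, list a grammar which enumerates that set with $s=s(e,t)$, and which goes on to enumerate a permanent superset if $(e,t)$ turns out not to be settled. This way of withdrawing a language is the one used in Example 26 of [JNT07], which is due to Stephan.

It remains to learn $\mathcal L^n$. On input $T[t]$, let $Y_t$ be the set of markers seen in block $e$. For this block, conjecture

- $Y_t$, if no point of $X$ has been seen;
- otherwise $Y_t\cup X$, if this set is a union of at most $n$ permanent sets, or if some $x_j$ with $j>s(e,t)$ has been seen;
- otherwise $Y_t\cup X_{s(e,t)}$.

Output a grammar that depends only on these descriptions.

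Let $V$ be the part of the target in block $e$, and let $Y$ be its set of markers. If $V=Y$, the conjecture converges correctly. So suppose that $V$ meets $X$. If $Y\cup X$ is a union of at most $n$ permanent sets, then $V=Y\cup X$, since there is no conflict of size at most $n$. If it is not such a union, then some component of $V$ is provisional, so $s_e<\infty$. In that case $s(e,t)$ converges, and the test on the $x_j$ eventually distinguishes $Y\cup X$ from $Y\cup X_{s_e}$.

Thus $\mathcal L\in\mathbf U^n$, and Proposition 8 gives $\mathcal L\in\mathbf{WDU}^n$. ∎

To *attach a tag* to a set $A$ of a template, take two new markers $u,v$, put $u$ into $A$, and add the permanent set $\{u,v\}$, called the *tag*. No other set will contain $v$. Hence a tag that occurs on one side of a conflict occurs on both.

**Theorem 13** *Let $d\ge2$ and $1\le n<h_2(d)$. There is an r.e. class of degree at most $d$ in $\mathbf{WDU}^n-\mathbf U^{n+1}$.*

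**Proof.** By Theorem 10 we may assume $n>d$, which forces $d\ge5$. Let $r=\lfloor(d+1)/2\rfloor\ge3$. Begin with the permanent sets $F_i=X\cup\{a_i\}$, $1\le i<r$, and the provisional set $B=X_s\cup\{a_1,\ldots,a_{r-1}\}$. Attach at most $d-r$ tags to each of these $r$ sets, using $k$ tags in total. After this, add the permanent set

$$F_0=B\cup X\cup\{a_0\},$$

where $a_0$ is a new marker.

The only provisional set is included in $F_0$. Each of $B,F_0,\ldots,F_{r-1}$ meets the other $r$ of these sets and at most $d-r$ tags. Each tag has at most two neighbours. So the degree is at most $d$.

Consider a conflict $(\mathcal D,\mathcal A)$ with marker set $Y$. The family $\mathcal A$ must contain $B$ and no $F_i$. So $Y$ contains $a_1,\ldots,a_{r-1}$ but not $a_0$. It follows that $\mathcal D$ omits $F_0$, and therefore contains $F_1,\ldots,F_{r-1}$. Each tag attached to $B$ is now needed in $\mathcal D$, and each tag attached to an $F_i$ is needed in $\mathcal A$. Thus

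$$\mathcal D=\{F_1,\ldots,F_{r-1}\}\cup\{\text{all tags}\},\qquad \mathcal A=\{B\}\cup\{\text{all tags}\}.$$

This pair is indeed a conflict, and its size is $r-1+k$. As $k$ ranges from $0$ to $r(d-r)$, the size takes every value from $r-1$ to $r(d+1-r)-1=h_2(d)$. Choose $k$ so that the size is $n+1$, and apply Lemma 12. ∎

If provisional sets need no permanent supersets, a conflict can be made to reach one step further.

**Theorem 14** *Let $d\ge2$ and $1\le n<h_3(d)$. There is a class of degree at most $d$ in $\mathbf{WDU}^n-\mathbf U^{n+1}$ which is $\Pi_1$-listed by deciders.*

**Proof.** Let $1\le q\le d$. Begin with the permanent sets $F_i=X\cup\{a_i\}$, $1\le i\le q$, and the provisional set $B=X_s\cup\{a_1,\ldots,a_q\}$. Give each $F_i$ at most $d-q$ *satellites*. A satellite of $F_i$ is a provisional set $\{b\}$, where $b$ is a new marker that is also put into $F_i$. Then attach at most $d-q$ tags to $B$ and at most $d-1$ tags to each satellite. The resulting template has degree at most $d$. Suppose it has $\ell$ satellites and $k$ tags.

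In any conflict, $\mathcal A$ contains $B$ and no $F_i$. The markers $a_i$ force every $F_i$ into $\mathcal D$. The markers $b$ then force every satellite into $\mathcal A$. Since $\mathcal D$ has only permanent sets, it needs every tag in order to cover $B$ and the satellites. So there is exactly one conflict, and its size is

$$k+\max(q,\ell+1).$$

Taking $\ell=k=0$ gives all sizes up to $d$. Now let $q=\lfloor d/2\rfloor$. Raise $\ell$ from $0$ to $q(d-q)$, and then raise $k$ from $0$ to $(d-q)+(d-1)q(d-q)$. The size grows in steps of at most one from $q$ to

$$1+(d-q)+dq(d-q)=h_3(d).$$

Choose the parameters so that the size is $n+1$, and apply Lemma 12. ∎

### 4.3 Classes for Which There Is No Collapse

The next theorem sharpens Theorem 20 of [JNT07] by bounding the complexity of the witnessing class.

**Theorem 15** *For each $n\in N^+$, $\mathbf{DU}^n-\mathbf U^{n+1}$ contains*

*(a) a class of disjoint languages that is $\Pi_1$-listed by grammars, and*

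*(b) a class of disjoint languages that is $\Pi_2$-listed by deciders.*

**Proof.** (a) Apply Lemma 9 with $Z=\{a_0,\ldots,a_{n-1}\}$. Block $e$ contains the languages

$$F_i=\{a_i\}\cup\{x_j\in X_{s_e}\mid j\equiv i \pmod n\}\qquad(0\le i<n)$$

and, if $s_e<\infty$, the *tail* $X-X_{s_e}$. The $F_i$ are uniformly r.e., and we list a grammar for $X-X_{s(e,t)}$ whenever $(e,t)$ is settled. This is a $\Pi_1$ listing. Both $Z\cup X_{s_e}$ and $Z\cup X$ are unions of at most $n+1$ members, so the class is not in $\mathbf U^{n+1}$.

In a union of at most $n$ members, $F_i$ is a component iff $a_i$ occurs. If the tail is a component, then some $F_i$ is not. So the tail is a component iff some $x_j$ occurs while $a_{j\bmod n}$ does not. This can be decided in the limit, because there are finitely many markers. When it holds, $s_e$ is finite and the conjecture $X-X_{s(e,t)}$ converges to the tail.

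(b) Apply Lemma 9 with $Z=\{a_0,\ldots,a_n\}$. Say that $t$ *splits* block $e$ if $(e,t)$ is settled and $W_{g(e,t),t}\not\subseteq Z\cup X_{s(e,t)}$. This is a $\Pi_1$ condition. For each such $t$, list deciders for

$$\{a_0\}\cup X_{s(e,t)},\quad\{a_1\},\quad\ldots,\quad\{a_n\}.$$

These languages do not depend on the splitting $t$. If no $t$ splits the block, which is a $\Pi_2$ condition, list a decider for $Z\cup X$.

In a split block, $g_e$ is not a grammar for the union $Z\cup X_{s_e}$ of the $n+1$ members. In an unsplit block, either $s_e=\infty$ or $W_{g_e}$ is finite, so $M_e$ fails on $Z\cup X$. Thus the class is not in $\mathbf U^{n+1}$.

If a union of at most $n$ members contains all of $Z$, then its component in this block is $Z\cup X$. Otherwise its part in this block is finite, and the components can be read off from that finite set. ∎

This completes the proof of Theorem 6(a).

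## 5 Sufficient Conditions for Identifying All Finite Unions

### 5.1 Tell-Tales from Small Unions

We return to the notation $L_i$ and $U_D$ of Section 3. Following [Ang80], call a finite set $S\subseteq U_D$ a *tell-tale* for $D$ if no $L\in\mathcal L^*$ satisfies $S\subseteq L\subset U_D$. Call an r.e. family $\mathcal R$ of finite sets an *excess test* for $D$ if, for each $L\in\mathcal L^*$, the language $L$ includes a member of $\mathcal R$ iff $L\not\subseteq U_D$.

A tell-tale and an excess test together form an $n$-certificate for every $n$. By Proposition 8, it therefore suffices to compute both from $D$ with oracle $K$.

Suppose $M$ identifies $\mathcal L^m$. For $card(E)\le m$, let $\sigma_E$ be the least stabilizing sequence for $M$ on $U_E$, and let $S_E=content(\sigma_E)$. Then

$$\text{no } L\in\mathcal L^m \text{ satisfies } S_E\subseteq L\subset U_E. \tag{1}$$

Indeed, on a text for such an $L$ extending $\sigma_E$, the machine would converge to a grammar for $U_E$.

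For finite $C\supseteq D$, let $S(C,D)$ consist of

- all elements of $S_E\cap U_D$, for each $E\subseteq C$ with $card(E)\le m$, and
- the least element of $U_D\cap\bigcap_{c\in Q}L_c$, for each nonempty $Q\subseteq C$ for which this set is nonempty.

This finite subset of $U_D$ can be computed with oracle $K$. Write $\mathcal C=\{L_c\mid c\in C\}$ and $\mathcal D=\{L_i\mid i\in D\}$.

**Lemma 16** *Let $\mathcal L$ have degree at most $d$. Suppose $\mathcal A\subseteq\mathcal L$ is finite, $S(C,D)\subseteq\bigcup\mathcal A\subset U_D$, and $x\in U_D-\bigcup\mathcal A$. Let $\mathcal Q=\{L\in\mathcal C\mid x\in L\}$ and $q=card(\mathcal Q)$. Then $\mathcal Q\cap\mathcal D\neq\emptyset$, and some $B_0\in\mathcal A$ is a neighbour of every member of $\mathcal Q$. Moreover, $q\le d$, and at most $q(d-q)$ members of $\mathcal L-(\mathcal Q\cup\{B_0\})$ meet $\bigcup\mathcal Q$.*

**Proof.** The first claim holds because $x\in U_D$. The set $U_D\cap\bigcap\mathcal Q$ contains $x$, so it contains a point of $S(C,D)$. Choose $B_0\in\mathcal A$ containing that point. Since $x\notin B_0$, we have $B_0\notin\mathcal Q$. Each member of $\mathcal Q$ thus has $q$ neighbours in $\mathcal Q\cup\{B_0\}$, and at most $d-q$ others. ∎

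If $S(C,D)$ is not a tell-tale, then we are in the situation of Lemma 16. We shall then contradict (1) by cutting $\mathcal D$ and $\mathcal A$ down to two small families near $x$. For a family $\mathcal E\subseteq\mathcal C$ of at most $m$ languages, $S_{\mathcal E}$ denotes $S_E$, where $E\subseteq C$ contains one index for each member of $\mathcal E$.

### 5.2 Classes Listed by Deciders

If $\mathcal L$ is $\Sigma_2$-listed by deciders, we may choose the numbering so that $K$ computes a decider for $U_D$ from $D$. Then $\{\{z\}\mid z\notin U_D\}$ is an excess test, and only tell-tales remain to be found. For indexed families this is routine.

**Proposition 17** *Every locally finite indexed family is in $\mathbf{WDU}^n$ for all $n\in N^+\cup\{*\}$.*

**Proof.** Use a uniformly decidable numbering, and start with $C=D$. The existence of a $j$ such that $L_j$ meets $U_D$ and differs from all $L_c$, $c\in C$, is a $\Sigma_1$ question. Add such indices to $C$, one at a time, until $K$ reports that none remains. This process ends by local finiteness.

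Every $L\in\mathcal L^*$ included in $U_D$ now equals $U_E$ for some $E\subseteq C$. Using $K$, choose one point from each nonempty set $U_D-U_E$, $E\subseteq C$. These points form a tell-tale. ∎

**Theorem 18** *Let $d\ge2$. Suppose $\mathcal L$ is $\Sigma_2$-listed by deciders, has degree at most $d$, and is in $\mathbf U^{h_3(d)}$. Then $\mathcal L\in\mathbf{WDU}^n$ for all $n\in N^+\cup\{*\}$.*

**Proof.** Let $m=h_3(d)$ and $C=D$. Suppose $S(D,D)$ is not a tell-tale, and take $\mathcal A,x,\mathcal Q,q,B_0$ as in Lemma 16. Let $\mathcal B$ consist of the members of $\mathcal A$ that meet $\bigcup\mathcal Q$. Apart from $B_0$, it has at most $q(d-q)$ members.

For $B\in\mathcal B$, let $\mathcal P_B=\{B\}$ if $B\in\mathcal D$. Otherwise let $\mathcal P_B$ be the set of neighbours of $B$ in $\mathcal D-\mathcal Q$. Put

$$\mathcal P=\bigcup_{B\in\mathcal B}\mathcal P_B,\qquad \mathcal E=\mathcal Q\cup\mathcal P,\qquad \mathcal E'=\mathcal B\cup\mathcal P .$$

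Then $\mathcal E\subseteq\mathcal D$. Each $B\in\mathcal B$ is included in $U_D$, and so is covered by $\mathcal Q\cup\mathcal P_B$. No member of $\mathcal E'$ contains $x$. Hence $\bigcup\mathcal E'\subset\bigcup\mathcal E$.

We next bound the two families. The language $B_0$ has $q$ neighbours in $\mathcal Q$, and every other $B\in\mathcal B$ has at least one. So $\{B\}\cup\mathcal P_B$ has at most $1+d-q$ members for $B=B_0$, and at most $d$ members otherwise. Therefore

$$card(\mathcal E')\le w(q),\qquad\text{where } w(q)=1+(d-q)+dq(d-q).$$

The difference $w(q+1)-w(q)=d(d-2q-1)-1$ is positive exactly when $q+1\le d/2$. So $w(q)\le w(\lfloor d/2\rfloor)=m$.

If $q<d$, then $card(\mathcal P_{B_0})\le d-q$, and $card(\mathcal P_B)\le d-1$ for the other $B$. This gives

$$card(\mathcal E)\le q+(d-q)+(d-1)q(d-q)\le w(q).$$

If $q=d$, then $\mathcal B=\{B_0\}$ and $card(\mathcal E)\le d+1\le m$. So both families have at most $m$ members.

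It follows that $S_{\mathcal E}\subseteq S(D,D)\subseteq\bigcup\mathcal A$. A point of $S_{\mathcal E}$ outside $\bigcup\mathcal P$ lies in $\bigcup\mathcal Q$, and hence in a member of $\mathcal B$. Thus $S_{\mathcal E}\subseteq\bigcup\mathcal E'\subset\bigcup\mathcal E$, contradicting (1). ∎

### 5.3 Recursively Enumerable Classes

Now let $f$ be recursive, and let $M$ identify $\mathcal L^m$, where $m\ge2$. Without deciders, non-inclusion is no longer directly observable. As in the proof of Theorem 25 of [JNT07], we observe it through the mind changes of $M$.

For $card(E)<m$, a *$(j,E)$-witness* is a finite set $R\subseteq L_j$ such that $M(\sigma_E\tau)\ne M(\sigma_E)$ for some $\tau$ with $content(\tau)\subseteq R\cup U_E$. Given $E$ and $\sigma_E$, the witnesses can be enumerated uniformly in $j$.

**Lemma 19** *(a) No $(j,E)$-witness is included in $U_E$, and a witness exists iff $L_j\not\subseteq U_E$.*

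*(b) If $\mathcal L$ is locally finite, then $K$ computes from $D$ a finite $C\supseteq D$ such that each member of $\mathcal L$ meeting $U_D$ is included in some $L_c$, $c\in C$.*

*(c) If $\mathcal L$ has degree at most $d$, where $1\le d<m$, then $K$ computes from $D$ an excess test for $D$.*

**Proof.** (a) The first claim holds because $\sigma_E$ is stabilizing. It also shows that a witness can exist only if $L_j\not\subseteq U_E$. Conversely, suppose $L_j\not\subseteq U_E$. Then $U_E\cup L_j$ belongs to $\mathcal L^m$ and differs from $U_E$. So $M(\sigma_E\tau)\ne M(\sigma_E)$ for some $\tau$ with content in $U_E\cup L_j$, and $content(\tau)\cap L_j$ is a witness.

(b) Start with $C=D$. Compute the sequences $\sigma_{\{c\}}$, $c\in C$. Then ask $K$ whether there is a $j$ such that $L_j$ meets $U_D$ and a $(j,\{c\})$-witness exists for every $c\in C$. If so, add one such $j$ to $C$ and repeat. Each round adds a new language meeting $U_D$, so the process ends. By (a), the final $C$ is as required.

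(c) Let $E$ range over the subsets of $D$ with at most $d$ elements. Let $\mathcal R$ consist of all sets $\bigcup_E R_E$ such that, for one common $j$, each $R_E$ is a $(j,E)$-witness. An r.e. index of $\mathcal R$ can be computed from the finitely many sequences $\sigma_E$.

For each $j$, one of these sets $E$ satisfies $L_j\cap U_D\subseteq U_E$. If $L_j\in\mathcal D$, take a single index for $L_j$. Otherwise take one index for each neighbour of $L_j$ in $\mathcal D$. By (a), the corresponding $R_E$ is not included in $U_D$. So no member of $\mathcal R$ is included in $U_D$.

Conversely, suppose $L\in\mathcal L^*$ is not included in $U_D$. Then some component $L_j$ of $L$ is not included in $U_D$. By (a), witnesses for this $j$ exist for all $E$, and their union lies in $L$. ∎

**Theorem 20** *Let $d\ge1$ and let $\mathcal L$ have degree at most $d$. Suppose that either*

*(a) $\mathcal L$ is r.e. and $\mathcal L\in\mathbf U^{h_2(d)}$, or*

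*(b) $\mathcal L$ is 1–1 r.e. and $\mathcal L\in\mathbf U^{h_1(d)}$.*

*Then $\mathcal L\in\mathbf{WDU}^n$ for all $n\in N^+\cup\{*\}$.*

**Proof.** (a) Let $m=h_2(d)$. Lemma 19(c) supplies the excess tests. Take $C$ from Lemma 19(b). Suppose $S=S(C,D)$ is not a tell-tale, and take $\mathcal A,x,\mathcal Q,q$ as in Lemma 16. Let $\mathcal N$ be the family of all members of $\mathcal L$ that meet $\bigcup\mathcal Q$. By that lemma,

$$card(\mathcal N)\le q+1+q(d-q)=q(d+1-q)+1\le m+2. \tag{2}$$

Let $\mathcal P=(\mathcal C\cap\mathcal N)-\mathcal Q$. Let $\mathcal B$ consist of the nonempty members of $\mathcal A-\mathcal C$ that are included in some member of $\mathcal Q$. The families $\mathcal Q,\mathcal P,\mathcal B$ are pairwise disjoint subfamilies of $\mathcal N$, and no member of $\mathcal P\cup\mathcal B$ contains $x$. We claim that

$$\textstyle S\cap\bigcup\mathcal Q\subseteq\bigcup(\mathcal P\cup\mathcal B). \tag{3}$$

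Let $z\in S\cap\bigcup\mathcal Q$, and choose $A\in\mathcal A$ containing $z$. If $A\in\mathcal C$, then $A\in\mathcal P$. Otherwise, since $A$ meets $U_D$, it is included in some $A'\in\mathcal C$. This $A'$ contains $z$, so it belongs to $\mathcal P\cup\mathcal Q$. If $A'\in\mathcal P$ we are done, and if $A'\in\mathcal Q$ then $A\in\mathcal B$. This proves (3).

*Case 1: some $F\in\mathcal Q\cap\mathcal D$ includes every member of $\mathcal B$.*

Let $\mathcal P'$ be the set of neighbours of $F$ in $\mathcal P$, and put

$$\mathcal E=\{F\}\cup\mathcal P',\qquad\mathcal E'=\mathcal B\cup\mathcal P'.$$

Every member of either family is $F$ or a neighbour of $F$. So each family has at most $d+1\le m$ members. Also $\bigcup\mathcal E'\subset\bigcup\mathcal E$, as $x$ belongs only to the latter.

A point of $S_{\mathcal E}$ outside $\bigcup\mathcal P'$ lies in $F\subseteq U_D$, and hence in $S$. By (3) it lies in a member of $\mathcal P\cup\mathcal B$. That member meets $F$, so it belongs to $\mathcal E'$. Thus $S_{\mathcal E}\subseteq\bigcup\mathcal E'$, contradicting (1).

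*Case 2: there is no such $F$.*

Put

$$\mathcal E=(\mathcal Q\cap\mathcal D)\cup\mathcal P,\qquad\mathcal E'=\mathcal B\cup\mathcal P .$$

Since Case 1 fails, $\mathcal B\ne\emptyset$ and $q\ge2$. Moreover, either $\mathcal B$ has at least two members, or its only member is included in a member of $\mathcal Q-\mathcal D$. In both situations $\mathcal E$ omits at least two members of $\mathcal N$. So does $\mathcal E'$, which omits $\mathcal Q$. By (2), each family has at most $m$ members.

Any point of $\bigcup\mathcal B$ lies in $\bigcup\mathcal Q$ and in some member of $\mathcal D$. That member belongs to $\mathcal D\cap\mathcal N\subseteq\mathcal E$. As $x\in\bigcup\mathcal E-\bigcup\mathcal E'$, we obtain $\bigcup\mathcal E'\subset\bigcup\mathcal E$.

Finally, a point of $S_{\mathcal E}$ outside $\bigcup\mathcal P$ lies in a member of $\mathcal Q\cap\mathcal D$, and hence in $S\cap\bigcup\mathcal Q$. By (3), $S_{\mathcal E}\subseteq\bigcup\mathcal E'$. This again contradicts (1).

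(b) Finite classes are covered by Proposition 8. So assume that the numbering has no repetitions, and let $m=d+1$. The set $C=D\cup\{j\mid L_j\cap U_D\ne\emptyset\}$ is then finite and uniformly r.e., so $K$ computes its canonical index. Run the argument of (a) with this $C$. Every nonempty member of $\mathcal A$ belongs to $\mathcal C$, so $\mathcal B=\emptyset$ and Case 1 applies. That case, like Lemma 19(c), needs only $m\ge d+1$. ∎

This completes the proof of Theorem 6.

## 6 Discerning Identification

Theorem 33 of [JNT07] places a locally finite class in $\mathbf{DU}^n$, for $n\in N^+$, under two conditions. The class $\mathcal L^n$ must be uniquely definable, and $\mathcal L$ must have a computable numbering with one index for each infinite language and finitely many for each finite language. For r.e. classes, Lemma 19 lets us replace the second condition by one that is also necessary.

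**Theorem 21** *Let $\mathcal L$ be r.e. and locally finite, and let $n\ge2$ or $n=*$. Then $\mathcal L\in\mathbf{DU}^n$ iff $\mathcal L\in\mathbf U^2$ and $\mathcal L^n$ is uniquely definable.*

**Proof.** Both conditions are clearly necessary. Assume that they hold. By unique definability, no member of $\mathcal L$ is empty or properly included in another. Let $card(D)\le n$, and take $C$ from Lemma 19(b) with $m=2$. Then $\mathcal C$ contains every member of $\mathcal L$ that meets $U_D$. We build an $n$-certificate $(S,\mathcal R)$ for $D$.

For $E\subseteq C$ with $card(E)\le n$, we have $U_E=U_D$ iff $E$ and $D$ name the same languages. By Lemma 19(a), $K$ decides inclusion between single members of $\mathcal L$, and so it decides this equality. Whenever $U_E\ne U_D$, use $K$ to find a point $z$ in their symmetric difference. Put $z$ into $S$ if $z\in U_D$, and put $\{z\}$ into $\mathcal R$ otherwise.

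In addition, enumerate $\{z\}$ into $\mathcal R$ whenever $z\in L_j$ and a $(j,\{c\})$-witness exists for every $c\in C$. The languages $L_j$ in question are exactly the members of $\mathcal L-\mathcal C$, and they are disjoint from $U_D$. So no member of $\mathcal R$ is included in $U_D$.

Let $L\in\mathcal L^n$ satisfy $S\subseteq L$ and $L\ne U_D$. If all components of $L$ are in $\mathcal C$, the first step gives a member of $\mathcal R$ included in $L$. Otherwise the second step does. By Proposition 8, $\mathcal L\in\mathbf{WDU}^n$, and hence $\mathcal L\in\mathbf{DU}^n$. ∎

For nonempty disjoint languages, this gives Theorem 25 of [JNT07] together with its extension to $n=*$. It also shows that the quadratic growth in Theorem 6 has no counterpart for discerning identification of r.e. classes.

**Corollary 22** *Let $d\ge1$. Every r.e. class of degree at most $d$ in $\mathbf{DU}^{d+1}$ is in $\mathbf{DU}^*$. The number $d+1$ cannot be replaced by $d$.*

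**Proof.** If two different finite subfamilies had the same union, some member would be covered by other members, and hence by its at most $d$ neighbours. This contradicts unique definability of $\mathcal L^{d+1}$. So $\mathcal L^*$ is uniquely definable, and Theorem 21 applies. Theorem 10(a), with $n=d$, shows that the bound is sharp. ∎
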